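# Blind spots of feature screening via quantile correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sure independence screening via quantile correlation (QC-SIS) was introduced with the assertion that a predictor has zero utility only if it is independent of the response. This is false in general, and we ask for which predictor distributions it is true. We prove that no active predictor has zero utility, in any polynomial regression model with independent additive error, when the predictors follow a finite mixture of nonsingular lognormal distributions with nonnegative log-covariances. The same holds for i.i.d. predictors whose density has algebraically independent moments, which is the typical case among densities on $[0,1]$. For these designs, with bounded sparsity, degree and coefficients and an error having some finite moment, the utility is at least a constant times a power of the effect size. Sure screening then needs no marginal signal condition. For nonsingular normal predictors and regression functions that are finite sums of exponentials, we determine exactly when the utility vanishes, and show that screening the hyperbolic cosines of the predictors makes the assertion true.

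*AMS 2010 subject classifications:* 62G08, 62H20, 62E10

*Keywords:* Quantile correlation; Sure screening; Marginal signal; Polynomial regression; Lognormal distribution

## 1. Introduction

When predictors far outnumber observations, it is common to rank them by a marginal utility and discard most of them. Fan and Lv [8] used Pearson correlation, Zhu et al. [18] proposed sure independent ranking and screening (SIRS), and Li et al. [13] used distance correlation. Ma and Zhang [14] proposed QC-SIS, whose utility $w_k$ is the squared quantile correlation averaged over all levels. They state in their Section 2.2 that $w_k=0$ exactly when $X_k$ is independent of $Y$. In fact $w_k=0$ means only that $\mathrm E(X_k\mid Y)$ is constant, so an active predictor can have zero utility. We call this a *blind spot*. The familiar example is an even function of a symmetric predictor [5]. Is symmetry the only obstacle, and are there predictor distributions for which the statement of Ma and Zhang is right?

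Earlier work treats weak marginal signals in three ways. (i) *Signal conditions.* Sure screening theorems usually assume a lower bound on the active utilities [8, 13, 18]. In generalized linear, linear and transformation models, Fan and Song [9] and Li et al. [12] reduce this to an assumption on marginal covariances. (ii) *Iteration.* For normal predictors and polynomial regression functions, Chen and Meka [4] and Damian et al. [7] recover all relevant directions from second moments, by repeatedly using the directions already found. (iii) *Random designs.* Mossel et al. [15] and Cornacchia et al. [6] fix a Boolean function or a Gaussian single-index model, and show that a randomly biased design gives nonzero marginal covariances. The exceptional designs depend on the function. This is unavoidable for covariances, since under any fixed design we can subtract from a polynomial its best linear predictor.

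In this paper, we fix the design first and let the model vary. We give two large classes of designs under which one pass of QC-SIS has no blind spot in any polynomial model, whatever its degree and interactions. For these designs the usual signal condition becomes a theorem. For normal and lognormal predictors with any nonsingular covariance matrix, we find all blind spots of sums of exponentials. To our knowledge, no fixed design was previously known to be free of blind spots over all polynomial models.

Section 2 describes the setting and states the results. Section 3 gives exact examples, and Section 4 is a short discussion. All proofs are in the Appendix.

## 2. Method

### 2.1. Some preliminaries

Let $Y$ have a continuous distribution with $\tau$th quantile $Q_\tau$. For a nondegenerate variable $T$ with finite variance, the quantile correlation [11] and the QC-SIS utility [14] are
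$$
\mathrm{qcor}_\tau(Y,T)=\frac{\mathrm{cov}\{I(Y>Q_\tau),T\}}{\sqrt{\tau(1-\tau)\,\mathrm{var}(T)}},\qquad
w(T)=\int_0^1\mathrm{qcor}^2_\tau(Y,T)\,d\tau .
$$
For predictors $X=(X_1,\ldots,X_p)^\top$ we write $w_k=w(X_k)$.

Given an i.i.d. sample of size $n$, let $\hat\xi_{ik}$ be the $k$th predictor standardized so that $\sum_i\hat\xi_{ik}=0$ and $\sum_i\hat\xi_{ik}^2=n$. A constant column is set to zero. Put $\tau_j=j/(n+1)$, whose sample quantile is the order statistic $Y_{(j)}$. The estimator of [14] is
$$
\tilde w_k=\frac1n\sum_{j=1}^n\frac1{\tau_j(1-\tau_j)}\Big[\frac1n\sum_{i=1}^n\{\tau_j-I(Y_i<Y_{(j)})\}\hat\xi_{ik}\Big]^2. \tag{1}
$$

### 2.2. Models and designs

Throughout,
$$
Y=H(W+\varepsilon), \tag{2}
$$
where $H$ is strictly increasing and $\varepsilon$ is independent of $(X,W)$. The law of $\varepsilon$ is arbitrary unless stated otherwise. A *polynomial model* has
$$
W=P(X)+V(X)\eta, \tag{3}
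$$
where $P$ and $V$ are real polynomials and $\eta\sim N(0,1)$ is independent of $X$. The active set $\mathcal A$ consists of the variables that occur in $P$ or $V$. These are exactly the variables on which the conditional law of $Y$ depends. We assume $\mathcal A\neq\emptyset$, and consider two conditions, each of which makes the law of $Y$ continuous.

**(C1)** $V=0$, and $X_k=a_k+e^{Z_k}$ for constants $a_k$. The vector $Z$ follows a finite mixture of normal distributions whose covariance matrices are nonsingular and have nonnegative entries.

**(C2)** The predictors are i.i.d. with a density. Their moments $\mu_1,\mu_2,\ldots$ are finite and algebraically independent over $\mathbb Q$.

Condition (C1) covers independent and positively correlated lognormal predictors. It also allows very general dependence, since the laws in (C1) are weakly dense among all laws on $\mathbb R^p$. To see this, approximate a law by a finitely supported one, place $a$ below its atoms, and use small diagonal covariance matrices.

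### 2.3. Theoretical properties

**Theorem 1.** *In model (2)–(3) under (C1), $w_k>0$ for every $k\in\mathcal A$. If in addition the predictors are independent, or $Z$ is normal, then $w_k=0$ if and only if $X_k$ is independent of $Y$.*

The next theorem shows that heavy tails are not needed. It also covers predictors that affect only the scale of the response.

**Theorem 2.** *In model (2)–(3) under (C2),*
$$
w_k=0\iff k\notin\mathcal A\iff X_k\text{ is independent of }Y .
$$
*Among all densities on $[0,1]$, with the $L^1$ metric, those with algebraically independent moments form a dense $G_\delta$ set.*

We now make these results quantitative. Let the effect size $\beta_k$ be the largest absolute coefficient of a monomial of $P$ or $V$ that contains $x_k$. Let $\beta=\min_{k\in\mathcal A}\beta_k$, and let $\mathcal N$ be the set of predictors that are independent of $Y$.

**Theorem 3.** *Fix $s,D,B$, the law of $(X_1,\ldots,X_s)$, and the law of $\varepsilon$, with $\mathrm E|\varepsilon|^\gamma<\infty$ for some $\gamma\in(0,1]$. Consider models (2)–(3) in these $s$ predictors that satisfy (C1) or (C2), with degrees at most $D$ and coefficients in $[-B,B]$. The other $p-s$ predictors may have any distribution. There are constants $c,N,K>0$, depending only on the fixed quantities, such that*
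$$
w_k\ge c\beta_k^N,\qquad k\in\mathcal A, \tag{4}
$$
*and, with $\nu=c\beta^N$,*
$$
\Pr\Big(\min_{k\in\mathcal A}\tilde w_k\ge\nu>\max_{k\in\mathcal N}\tilde w_k\Big)\ge1-\frac K{n\nu}-4np\,e^{-n\nu^2/338}. \tag{5}
$$

Hence, if $\log(np)=o(n\beta^{2N})$, the top $p-|\mathcal N|$ predictors contain $\mathcal A$ with probability tending to one. For a fixed model this allows $\log p=o(n)$.

Finally we turn to normal predictors, for which blind spots exist. Let $Z\sim N(\theta,\Sigma)$ with $\Sigma$ nonsingular. In (2), let $\varepsilon$ be independent of $Z$ and take
$$
W=f(Z),\qquad f(z)=\sum_i b_i\exp(\alpha_i^\top z). \tag{6}
$$
Here the sum is finite and nonconstant, the $\alpha_i\in\mathbb R^p$ are distinct, and the $b_i$ are nonzero reals. This includes all nonconstant polynomials in the lognormal predictors $e^{Z_k}$. In standard coordinates,
$$
F(x)=f(\theta+\Sigma^{1/2}x)=\sum_ic_ie^{\langle v_i,x\rangle},\qquad v_i=\Sigma^{1/2}\alpha_i .
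$$
Let $h_k$ be the $k$th column of $\Sigma^{1/2}$. Call two points *congruent* if one is mapped to the other by an isometry of $\mathbb R^p$ that leaves $F$ invariant. The isometry need not fix the origin.

**Theorem 4.** *In model (2) and (6), the following hold.*

(i) *$w(Z_k)=0$ if and only if, for every congruence class $\mathcal C$,*
$$
\sum_{i:\,v_i\in\mathcal C}c_ie^{|v_i|^2/2}\langle v_i,h_k\rangle=0 .
$$

(ii) *$w(e^{Z_k})=0$ if and only if $h_k$ is congruent to the origin.*

(iii) *$w(\cosh Z_k)=0$ if and only if $Z_k$ is independent of $Y$.*

(iv) *If the variances $\alpha_i^\top\Sigma\alpha_i$ are distinct, then each of $w(Z_k)$ and $w(e^{Z_k})$ vanishes if and only if $Z_k$ is independent of $Y$.*

Thus every blind spot in this class comes from a symmetry of the regression function. The symmetry need not preserve the design, as Example 4 shows.

## 3. Examples

In the examples $Y=W+\varepsilon$ with standard normal $\varepsilon$. By Lemma 1 below, $w(T)=0$ whenever $\mathrm{cov}(T,e^{itW})=0$ for all real $t$.

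**Example 1** (Some restriction on the model is necessary). Let $X_1$ have any density $f_1$ with finite variance. Put
$$
g(x)=\int_{-\infty}^x(u-\mathrm EX_1)f_1(u)\,du,\qquad W=g(X_1).
$$
Since $g(\pm\infty)=0$, we have $\mathrm{cov}(X_1,e^{itW})=\int g'e^{itg}=0$, so $w_1=0$. For lognormal $X_1$, the function $g$ is real analytic on $(0,\infty)$. Theorem 1 therefore does not extend from polynomials to analytic functions.

**Example 2** (Skewness is not enough). Let $X_1,X_2,X_3$ be independent standard exponential variables and $\Delta=X_1-X_2-X_3$. Then
$$
\mathrm{cov}(X_1,e^{it\Delta})=\frac{it}{(1+t^2)^2}
$$
is purely imaginary, so $\mathrm E(X_1\mid\Delta^2)=1$. Hence the quadratic model $W=\Delta^2$ has $w_1=0$.

Similarly, let $\Delta=Z_1^2-Z_2^2-Z_3^2-Z_4^2$ with independent standard normal $Z_k$. Then $\mathrm{cov}(Z_1^2,e^{it\Delta})=2it(1+4t^2)^{-3/2}$. The quartic model $W=\Delta^2$ thus hides both $Z_1$ and $Z_1^2$.

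**Example 3** (The sign condition in (C1) cannot be dropped). Let $(\log X_1,\log X_2)$ be standard bivariate normal with correlation $-1/2$, and let $W=X_1X_2+\sqrt e\,X_2$. Weighting the probability measure by $X_1/\mathrm EX_1$ amounts to replacing $(X_1,X_2)$ by $(eX_1,X_2/\sqrt e)$. This turns $W$ into $\sqrt e\,X_1X_2+X_2$, which has the same law because $(X_1X_2,X_2)$ is exchangeable. So $w_1=0$, although $W$ is increasing in $X_1$.

**Example 4** (A hidden symmetry). Let $Z\sim N(0,I_2)$ and $W=(e^{Z_1}-e^{Z_2+1})^2$. The isometry $(z_1,z_2)\mapsto(z_2+1,z_1-1)$ preserves $F$ and maps $(2,0)$ to $(1,1)$. For $k=1$, these two points contribute $2e^2$ and $-2e^2$ in Theorem 4(i), and $(0,2)$ contributes zero. Hence $w(Z_1)=0$. The law of $Z_1$ given $W$ is not symmetric, since $\mathrm E(Z_1^3W)=6e^2$. By Theorem 4(iii), $w(\cosh Z_1)>0$.

## 4. Discussion

For polynomial models, the assertion of Ma and Zhang fails under normal and exponential designs, but holds under independent lognormal designs and typical i.i.d. designs on $[0,1]$. Theorems 1, 2 and 4 concern only the zero set of the utility, so they also apply to SIRS. Theorem 1 implies as well that every active predictor is detected by any marginal measure that vanishes only under independence.

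Two questions remain. The constants $c$ and $N$ in Theorem 3 are not explicit, so the theorem gives no numerical sample size. Also, we have not classified all designs without polynomial blind spots; gamma predictors of general shape would be a natural next case.

## Appendix

The first lemma is elementary. For the unweighted utility, the description of the zero set is known; see [17].

**Lemma 1.** *Let $\xi=(T-\mathrm ET)/\sqrt{\mathrm{var}(T)}$ and $d=\sup_y|\mathrm E\,\xi I(Y>y)|$.*

(a) *$w(T)\ge d^4/4$, and $w(T)=0$ if and only if $\mathrm E(\xi\mid Y)=0$.*

(b) *In (2), let $W$ have all moments and let $\varepsilon$ be independent of $(T,W)$. If $w(T)=0$, then $\mathrm{cov}(T,W^m)=0$ for all $m\ge0$. If $\mathrm{cov}(T,e^{itW})=0$ for all real $t$, then $w(T)=0$.*

**Proof.** (a) The function $u(\tau)=\mathrm E\,\xi I(Y>Q_\tau)$ extends by zero to the endpoints $0$ and $1$. By the Cauchy–Schwarz inequality, $|u(\tau)-u(\tau')|\le|\tau-\tau'|^{1/2}$. So $|u|$ attains the value $d$, and is at least $d/2$ on an interval of length $d^2/4$. Since $\tau(1-\tau)\le1/4$, we get $w(T)\ge d^4/4$. Finally, $d=0$ is equivalent to $\mathrm E(\xi\mid Y)=0$, and it implies $w(T)=0$.

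(b) Let $\chi(t)=\mathrm E\,\xi e^{itW}$, and let $\phi$ be the characteristic function of $\varepsilon$. By (a), $w(T)=0$ if and only if $\chi\phi\equiv0$. This gives the second statement. For the first, $\phi\ne0$ near the origin, so all derivatives of $\chi$ vanish at the origin. ∎

Let $G$ be a standard normal vector. An *exponential sum* is a finite, possibly empty, sum $F(x)=\sum_jc_je^{\langle v_j,x\rangle}$ with distinct $v_j$ and nonzero real $c_j$. This representation is unique. Write
$$
M_m(F)=\mathrm EF(G)^m,\qquad \|F\|=\sum_j|c_j|,\qquad F^u(x)=F(x+u),
$$
with $M_0=1$. Write $F\sim F'$ if $F'=F\circ R$ for an orthogonal matrix $R$. Equivalently, the terms of $F$ and $F'$ can be matched so as to preserve the coefficients and all inner products $\langle v_j,v_{j'}\rangle$. In that case $\|F\|=\|F'\|$, and $F(G)$ and $F'(G)$ have the same law.

We use the Cameron–Martin formula
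$$
\mathrm E\{e^{\langle u,G\rangle}\Psi(G)\}=e^{|u|^2/2}\,\mathrm E\Psi(G+u), \tag{7}
$$
which underlies the fact that size biasing rescales a lognormal variable [1]. The next lemma is a linear independence statement of the kind used for finite mixtures [16]. Its proof starts from the dominance of the terms of largest variance, as in the tail asymptotics of [2].

**Lemma 2.** *Let $F_1,\ldots,F_L$ be exponential sums, and suppose that $\sum_la_lM_m(F_l)=0$ for all $m\ge0$. Then the $a_l$ sum to zero over each equivalence class of $\sim$.*

**Proof.** We use induction on the largest number of terms in an $F_l$. If that number is zero, take $m=0$. Otherwise, merge equivalent sums and discard zero coefficients. Suppose, for a contradiction, that something remains. Then the $F_l$ are pairwise inequivalent, all $a_l\neq0$, and some $F_l$ is nonzero.

Let $\rho$ be the largest norm $|v_j|$ that occurs in any $F_l$, and call a term *leading* if $|v_j|=\rho$. For a leading term $\pi$ of $F_l$, let $c_\pi$ and $v_\pi$ be its coefficient and vector, and put $a_\pi=a_l$. Summing over the other terms of $F_l$, define
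$$
U_{\pi,t}(x)=\sum_{j\ne\pi}\frac{c_j}{c_\pi}\,e^{-t\delta_j}e^{\langle v_j-v_\pi,x\rangle},\qquad \delta_j=\rho^2-\langle v_j,v_\pi\rangle .
$$
This sum has one term fewer than $F_l$, and $U_{\pi,t}(x)=U_{\pi,0}(x+tv_\pi)$.

*Step 1.* By the multinomial theorem,
$$
e^{-m^2\rho^2/2}M_m(F_l)=\sum_{\sum_j m_j=m}m!\prod_j\frac{c_j^{m_j}}{m_j!}\,
\exp\Big\{-\frac12\sum_{j,j'}m_jm_{j'}\big(\rho^2-\langle v_j,v_{j'}\rangle\big)\Big\}.
$$
The quantity $\rho^2-\langle v_j,v_{j'}\rangle$ is zero if $j=j'$ is leading. Otherwise it is at least a constant $\kappa>0$. So the double sum is at least $\kappa m(m-m^*)$, where $m^*$ is the largest $m_j$ over leading $j$, or zero if $F_l$ has no leading term.

Fix $J$, let $m>2J$, and put $\Lambda=\max_l\|F_l\|$. The summands with $m^*<m-J$ total at most $(\Lambda e^{-\kappa J/2})^m$ in absolute value. Each other summand has $m_\pi=m-r$, with $r\le J$, for exactly one leading $\pi$. By (7), the summands with given $\pi$ and $r$ total
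$$
e^{-m^2\rho^2/2}\binom mr c_\pi^m\,\mathrm E\{e^{m\langle v_\pi,G\rangle}U_{\pi,0}(G)^r\}=\binom mrc_\pi^mM_r(U_{\pi,m}).
$$
Define $B_r(t)=\sum_\pi a_\pi c_\pi^tM_r(U_{\pi,t})$, where the sum runs over the leading terms of all the $F_l$. The hypothesis now gives
$$
\sum_{r=0}^J\binom mrB_r(m)=O\{(\Lambda e^{-\kappa J/2})^m\}\qquad(m\to\infty). \tag{8}
$$

*Step 2.* Expanding $M_r$ shows that $B_r(m)=\sum_zb_r(z)z^m$, a finite sum over nonzero reals $z$. The generating function of the left side of (8) is therefore
$$
\sum_{r=0}^J\sum_zb_r(z)\frac{(zu)^r}{(1-zu)^{r+1}} .
$$
By (8), it has no pole in the disc $|u|<e^{\kappa J/2}/\Lambda$. Given $r$ and $z$, choose $J\ge r$ so large that $1/z$ lies in this disc. Poles of different orders cannot cancel, so $b_r(z)=0$. Hence $B_r(t)=0$ for all integers $r,t\ge0$.

*Step 3.* Fix a leading term $\pi_0$. For each integer $t\ge0$, apply the induction hypothesis to the relations $B_r(t)=0$, $r\ge0$. It shows that $\sum a_\pi c_\pi^t=0$, where the sum is over those $\pi$ with $U_{\pi,t}\sim U_{\pi_0,t}$.

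Write $\pi\approx\pi_0$ if the remaining terms of the two sums can be matched so as to preserve
$$
c_j/c_\pi,\qquad \delta_j,\qquad \langle v_j-v_\pi,\,v_{j'}-v_\pi\rangle .
$$
This implies $U_{\pi,t}\sim U_{\pi_0,t}$. The converse holds for all large $t$, because an equation $be^{-t\delta}=b'e^{-t\delta'}$ with $b,b'\neq0$ has at most one solution unless $(b,\delta)=(b',\delta')$. Thus $\sum_{\pi\approx\pi_0}a_\pi c_\pi^t=0$ for all large integers $t$. By Vandermonde's determinant,
$$
\sum_{\pi\approx\pi_0,\;c_\pi=c_{\pi_0}}a_\pi=0. \tag{9}
$$

For each $\pi$ in (9), the matching preserves all coefficients. It also preserves all inner products, since $\langle v_j,v_\pi\rangle=\rho^2-\delta_j$ and
$$
\langle v_j,v_{j'}\rangle=\langle v_j-v_\pi,v_{j'}-v_\pi\rangle+\rho^2-\delta_j-\delta_{j'} .
$$
So $\pi$ and $\pi_0$ belong to equivalent sums, and hence to the same $F_l$. The left side of (9) is then a positive multiple of $a_l\ne0$, a contradiction. ∎

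By Lemma 1(b), the positivity assertions of Theorems 1 and 2 follow from the statement
$$
\text{for each }k\in\mathcal A\text{ there is an }m\text{ with }\mathrm{cov}(X_k,W^m)\ne0. \tag{10}
$$
We prove (10) itself, because Theorem 3 uses it.

**Proof of Theorem 1.** Let $Z\sim\sum_l\omega_lN(\theta_l,\Sigma_l)$ with $\omega_l>0$. Write $P(a+u)=\sum_\alpha b_\alpha u^\alpha$. Within component $l$, the variable $W$ equals $F_l(G)$, where
$$
F_l(x)=\sum_\alpha b_\alpha e^{\alpha^\top\theta_l}e^{\langle\Sigma_l^{1/2}\alpha,\,x\rangle}.
$$
The vectors $\Sigma_l^{1/2}\alpha$ are distinct. Let $g_l$ be the $k$th column of $\Sigma_l^{1/2}$, and let $\lambda_l>0$ be the mean of $e^{Z_k}$ in component $l$. Put $\bar\lambda=\sum_l\omega_l\lambda_l$. By (7),
$$
\mathrm{cov}(X_k,W^m)=\sum_l\omega_l\lambda_lM_m(F_l^{g_l})-\bar\lambda\sum_l\omega_lM_m(F_l).
$$
If this vanishes for all $m$, then Lemma 2 shows that each $F_l^{g_l}$ is equivalent to some $F_{l'}$. On the other hand,
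$$
\|F_l^{g_l}\|=\sum_\alpha|b_\alpha|e^{\alpha^\top\theta_l}e^{(\Sigma_l\alpha)_k},\qquad(\Sigma_l\alpha)_k\ge(\Sigma_l)_{kk}\,\alpha_k\ge0 .
$$
For $k\in\mathcal A$, some monomial has $\alpha_k>0$, so $\|F_l^{g_l}\|>\|F_l\|$. Choosing $l$ to maximize $\|F_l\|$ gives a contradiction. This proves (10).

Independence always implies $w_k=0$. Conversely, let $w_k=0$. If the predictors are independent, then $k\notin\mathcal A$, so $X_k$ is independent of $Y$. If $Z$ is normal, the argument above forces $\|F_1^{g_1}\|=\|F_1\|$, so $(\Sigma_1\alpha)_k=0$ whenever $b_\alpha\neq0$. Then $Z_k$ is independent of the family of these $\alpha^\top Z$, and hence of $Y$. ∎

**Proof of Theorem 2.** Inactive predictors are independent of $Y$, so the equivalences follow from (10). Relabel so that $\mathcal A=\{1,\ldots,s\}$, and let $\mu$ be the common law. Let $\mathbb K$ be the field generated by the coefficients of $P$ and $V$. The polynomial $g_m(x)=\mathrm E\{P(x)+V(x)\eta\}^m$ has coefficients in $\mathbb K$. Suppose that, for some $k\in\mathcal A$,
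$$
\int(x_k-\mu_1)g_m(x)\,d\mu^{\otimes s}(x)=0\qquad\text{for all }m\geq 0. \tag{11}
$$

The integers $\mathrm{trdeg}_{\mathbb Q}\,\mathbb K(\mu_1,\ldots,\mu_J)-J$ are finite, nonnegative and nonincreasing in $J$. They are therefore constant from some $J\ge1$ on. For this $J$, the moments $\mu_{J+1},\mu_{J+2},\ldots$ are algebraically independent over $\mathbb K'=\mathbb K(\mu_1,\ldots,\mu_J)$. Each integral in (11) is a polynomial in these higher moments with coefficients in $\mathbb K'$, so it is the zero polynomial. Consequently, (11) stays true when $\mu$ is replaced by any signed measure that has all moments and agrees with $\mu$ in the moments of orders $0,\ldots,J$.

Let $L=J+s+1$, and choose reals $y_1,\ldots,y_L$ that are algebraically independent over the countable field $\mathbb K'$. Let $\sigma$ put mass $\sigma_i=\prod_{j\ne i}(y_i-y_j)^{-1}$ at $y_i$. Integration against $\sigma$ is a divided difference, so it annihilates polynomials of degree at most $J$. Replace $\mu$ by $\mu+t\sigma$ in (11) and take the coefficient of $t^s$. Multiplying by $z^m/m!$ and summing over $m$ gives
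$$
\sum_{\mathbf i\in\{1,\ldots,L\}^s}\sigma_{i_1}\cdots\sigma_{i_s}(y_{i_k}-\mu_1)\exp\{zP(y_{\mathbf i})+z^2V(y_{\mathbf i})^2/2\}=0
$$
for all real $z$, where $y_{\mathbf i}=(y_{i_1},\ldots,y_{i_s})$.

Distinct functions of the form $\exp(az+bz^2)$ are linearly independent, as their growth at $+\infty$ shows. So the coefficients sum to zero over the set $\mathcal S$ of tuples with
$$
(P,V^2)(y_{\mathbf i})=(P,V^2)(y_1,\ldots,y_s).
$$
By algebraic independence, this equality is an identity of polynomials. Its right side involves each of $y_1,\ldots,y_s$, so every $\mathbf i\in\mathcal S$ is a permutation of $(1,\ldots,s)$. Hence
$$
\sigma_1\cdots\sigma_s\sum_{\mathbf i\in\mathcal S}(y_{i_k}-\mu_1)=0 .
$$
Since $\mathcal S$ is nonempty, this is a nontrivial linear relation among the $y_i$ over $\mathbb K'$. This contradiction proves (10).

For the last assertion, let $q$ be a nonzero rational polynomial in $J$ variables. The densities on $[0,1]$ with $q(\mu_1,\ldots,\mu_J)=0$ form a closed set. Every density can be approximated by one that is bounded away from zero. Adding to the latter small multiples of the shifted Legendre polynomials of degrees $1,\ldots,J$ gives densities whose first $J$ moments fill an open set. So the closed set is nowhere dense. There are countably many $q$, and Baire's theorem applies. ∎

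**Proof of Theorem 3.** Below, $K$ denotes constants that depend only on the fixed quantities. For $k\le s$, let $\xi_k$ and $d_k$ be as in Lemma 1 with $T=X_k$. Note that $d_k\le1/2$.

*Step 1: finitely many moments suffice.* The quantity $q_m=\mathrm E\,\xi_kW^m$ is a polynomial in the coefficients of $P$ and $V$. By (10), $\beta_k=0$ at every common real zero of all the $q_m$. By Hilbert's basis theorem, finitely many of them, say $q_1,\ldots,q_M$, have the same common zeros.

We use the Łojasiewicz inequality [3, Corollary 2.6.7]. It states that if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|^{N_0}\le K|u|$ for some positive $N_0$ and $K$. On the cube of coefficients this gives
$$
\beta_k^{N_0}\le K\sum_{m=1}^Mq_m^2. \tag{12}
$$

*Step 2: bounding the moments by $d_k$.* Let $k\in\mathcal A$, so that $d_k>0$. Put
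$$
C_0(y)=\mathrm E\,\xi_kI(W>y),\qquad C(y)=\mathrm E\,\xi_kI(W+\varepsilon>y)=\mathrm EC_0(y-\varepsilon).
$$
Each moment of $W$ is bounded uniformly over the cube. Since $\mathrm E\xi_k=0$,
$$
|C_0(y)|\le\Pr(|W|\ge|y|)^{1/2}\le K(1+|y|)^{-3}.
$$
Hence, for $R>0$,
$$
\int_{|y|>R}|C(y)|\,dy\le R^{-\gamma}\int|C_0(u)|\,(|u|^\gamma+\mathrm E|\varepsilon|^\gamma)\,du\le KR^{-\gamma}.
$$
Also $|C|\le d_k$. Taking $R=d_k^{-1/(1+\gamma)}$ gives $\int|C|\le Kd_k^{\gamma'}$, where $\gamma'=\gamma/(1+\gamma)$.

With $\chi$ and $\phi$ as in Lemma 1, integration by parts gives $\chi(t)\phi(t)=it\int e^{ity}C(y)\,dy$. Choose $t_0>0$ such that $|\phi|\ge1/2$ on $[0,t_0]$. Then $|\chi|\le Kd_k^{\gamma'}$ on this interval. For $m\le M$, the derivative $\chi^{(m+1)}$ is uniformly bounded. An $m$th forward difference with step $h\le t_0/m$ therefore gives
$$
|q_m|=|\chi^{(m)}(0)|\le K(d_k^{\gamma'}h^{-m}+h).
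$$
Take $h=(t_0/m)\,d_k^{\gamma'/(m+1)}$ to obtain $|q_m|\le Kd_k^{\gamma'/(M+1)}$. Combining this with (12), we find $c,N>0$ such that
$$
d_k^4/1024\ge c\beta_k^N,\qquad k\in\mathcal A. \tag{13}
$$
The constants can be taken common to all $k\le s$, since $\beta_k\le B$. Lemma 1(a) now gives (4).

*Step 3: the estimator.* For any $k$, let $S_j$ be $1/n$ times the sum of the $\hat\xi_{ik}$ over the $j$ smallest responses, and put $\hat d_k=\max_j|S_j|$. By (1),
$$
\tilde w_k=\frac1n\sum_{j=1}^n\frac{S_{j-1}^2}{\tau_j(1-\tau_j)} .
$$
We have $S_0=S_n=0$ and $|S_j-S_{j'}|\le(|j-j'|/n)^{1/2}$. So at least $n\hat d_k^2/4$ indices $j<n$ satisfy $|S_j|\ge\hat d_k/2$. Also
$$
S_j^2\le\frac{j(n-j)}{n^2}\le4\tau_{j+1}(1-\tau_{j+1}),\qquad\sum_{j=1}^n\{\tau_j(1-\tau_j)\}^{-1/2}\le\pi(n+1),
$$
by the Cauchy–Schwarz inequality and convexity, respectively. These facts give
$$
\hat d_k^4/4\le\tilde w_k\le13\,\hat d_k. \tag{14}
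$$

For $k\in\mathcal A$, choose $y$ with $|\mathrm E\,\xi_kI(Y>y)|=d_k$. By Chebyshev's inequality, outside an event of probability at most $K/(nd_k^2)$,
$$
\Big|\frac1n\sum_i\xi_{ik}I(Y_i>y)\Big|\ge\frac{3d_k}4,\qquad\Big|\frac1n\sum_i\xi_{ik}\Big|\le\frac{d_k}4,\qquad\frac1n\sum_i\xi_{ik}^2\le4 .
$$
Then $\hat d_k\ge d_k/4$, and (13) and (14) give $\tilde w_k\ge\nu$. Since $d_k^2\ge\nu$, the total exceptional probability over $\mathcal A$ is at most $K/(n\nu)$.

For $k\in\mathcal N$, condition on the $k$th column. The indicators of the $j$ smallest responses are those of a simple random sample. They are negatively associated [10], so Hoeffding's inequality holds for their sums with nonnegative weights. Apply it separately to the positive and negative parts of the $\hat\xi_{ik}$, whose squares sum to at most $n$. This gives $\Pr(|S_j|\ge t)\le4e^{-nt^2/2}$. Take $t=\nu/13$, use (14), and sum over $j$ and $k$ to obtain (5). ∎

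**Proof of Theorem 4.** Write $h=h_k$, so that $Z_k=\theta_k+\langle h,G\rangle$ and $W=F(G)$. For orthogonal $R$, the identity $F^u=F^{u'}\circ R$ says that the isometry $x\mapsto R(x-u)+u'$ preserves $F$. Hence $u$ and $u'$ are congruent if and only if $F^u\sim F^{u'}$.

Let $\varphi(u)$ be $u^m$ or $e^{itu}$. Gaussian integration by parts and (7) give
$$
\mathrm{cov}\{Z_k,\varphi(W)\}=\sum_ic_ie^{|v_i|^2/2}\langle v_i,h\rangle\,\mathrm E\varphi'\{F^{v_i}(G)\}, \tag{15}
$$
$$
\mathrm{cov}\{e^{\pm Z_k},\varphi(W)\}=\mathrm E(e^{\pm Z_k})\,\big[\mathrm E\varphi\{F^{\pm h}(G)\}-\mathrm E\varphi\{F(G)\}\big]. \tag{16}
$$

(i) and (ii). If the utility is zero, take $\varphi(u)=u^m$ for all $m\ge1$ and apply Lemmas 1(b) and 2. In (15) this gives the stated sums over classes, and in (16) it gives $F^h\sim F$. Conversely, under these conditions the right sides vanish for $\varphi(u)=e^{itu}$, because equivalent sums have the same law. Lemma 1(b) then shows that the utility is zero.

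(iii) Let $w(\cosh Z_k)=0$. Adding the two identities (16) shows that the moment sequence of $F$ is a convex combination, with positive weights, of those of $F^h$ and $F^{-h}$. By Lemma 2, $F^h\sim F\sim F^{-h}$. Therefore
$$
0=\|F^h\|+\|F^{-h}\|-2\|F\|=2\sum_i|c_i|\,(\cosh\langle v_i,h\rangle-1).
$$
So $\langle v_i,h\rangle=0$ for all $i$, and $Z_k$ is independent of $Y$. The converse is immediate.

(iv) If the norms $|v_i|$ are distinct, a matching that realizes $F^u\sim F^{u'}$ must pair each term with itself. Comparing coefficients gives $\langle v_i,u-u'\rangle=0$ for all $i$. Hence no two distinct $v_i$ are congruent, and $h$ is congruent to the origin only if it is orthogonal to every $v_i$. The conditions in (i) and (ii) thus both imply that $\langle v_i,h\rangle=0$ for all $i$, which gives independence. The converse is again immediate. ∎
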